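# The Hull Approach for Resource Constrained Shortest Paths: A Proof by Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hull approach solves the linear programming relaxation of the resource constrained shortest path problem by a sequence of shortest path computations. Mehlhorn and Ziegelmann proved that it needs $O(\log(nRC))$ iterations on a graph with $n$ nodes if there is one resource and the edge costs and resource usages are integers in $[0..C]$ and $[0..R]$. We give a simpler proof of this theorem. It rests on an observation of Archimedes: the largest triangle on a chord covers at least half of the convex cap under that chord.

## 1 Introduction

In the resource constrained shortest path problem (CSP) with one resource, each edge $e$ of a graph has a cost $c_e\ge 0$ and a resource usage $r_e\ge 0$. One seeks a cheapest path from a node $s$ to a node $t$ among those whose total usage is at most a limit $\lambda$. The problem is NP-hard, and exact methods commonly begin by solving a linear programming relaxation.

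Handler and Zang [HZ80] gave a combinatorial algorithm for the relaxation, also known as LARAC [JSMR01]. Mehlhorn and Ziegelmann [MZ00] recast it as a search for an edge of a planar convex hull and called it the hull approach. For integral costs in $[0..C]$ and integral usages in $[0..R]$ they bounded its number of iterations by $O(\log(nRC))$. Jüttner [Jüt05] later proved a different, strongly polynomial bound.

The proof in [MZ00] follows a *circumscribed* triangle, formed by the current chord and two supporting lines from earlier iterations. It reduces to the case in which the new point lies on a side of this triangle, computes the next area from similar triangles, and maximizes the resulting factor $x(1-x)$. Daskalakis, Diakonikolas and Yannakakis [DDY16] likewise use the area between an inner and an outer approximation to analyze the chord algorithm. A related algebraic argument is Radzik's analysis of Newton's method [Rad92], in which a product of two quantities drops by a factor of four.

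We measure instead the part of the convex hull that lies under the current chord. This cap fits into a parallelogram, and the iteration removes from the cap a triangle with half the area of the parallelogram. No supporting lines are carried between iterations, no similar triangles are compared, and nothing has to be maximized. Our area shrinks by a factor of two where that of [MZ00] shrinks by four. This doubles the constant hidden in the $O$-notation and leaves the theorem unchanged.

The geometric observation is not new. Archimedes makes it for a parabolic segment, with the same parallelogram [Arc, Proposition 20]. The closest algorithmic use that we know is by Crombez, da Fonseca and Gérard [CFG19]. They show that Quickhull, run on the set of all lattice points of a convex polygon, discards at least half of the remaining points in each step. Their proof reflects the remaining search regions into the triangle just found. Our contribution is to see that halving, applied to the area of the hull, proves the theorem of [MZ00].

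## 2 The Relaxation

The graph has $n$ nodes and $m$ edges. By a path we mean a simple path from $s$ to $t$, and we assume that one exists. Let $c_p$ and $r_p$ be the cost and the usage of path $p$. The relaxation is

$$\min\ \sum_p c_px_p\quad\text{s.t.}\quad \sum_p x_p=1,\quad \sum_p r_px_p\le\lambda,\quad x\ge 0,$$

and its dual is

$$\max\ u+\lambda v\quad\text{s.t.}\quad u+vr_p\le c_p\ \text{ for all } p,\quad v\le 0 .$$

### 2.1 The Algorithm

We recall the method of [HZ80] in the geometric form of [MZ00]. Identify a path $p$ with the point $(r_p,c_p)$, with the $c$-axis vertical, and let $K$ be the convex hull of these points. A *query with slope $v\le0$* computes a shortest path for the non-negative edge weights $c_e-vr_e$. It returns a path whose point minimizes $c-vr$ over $K$. Ties may be broken arbitrarily throughout.

*The hull approach:* Let $A$ be a path of minimum usage, and let $B$ be the answer to a query with slope $0$. If $r_A>\lambda$, the relaxation is infeasible. If $r_B\le\lambda$, then $B$ is optimal. Otherwise repeat the following iteration, which preserves $r_A\le\lambda<r_B$.

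1. Let $c=u+vr$ be the line through $A$ and $B$, and let $Q$ be the answer to a query with slope $v$.
2. If $Q$ is not strictly below the line, stop and return $(u,v)$.
3. Otherwise *update*: replace $A$ by $Q$ if $r_Q\le\lambda$, and replace $B$ by $Q$ if $r_Q>\lambda$.

*Correctness:* All queries have non-positive slope. Indeed, by induction $B$ answered a query with some slope $v'\le0$, so $c_B-c_A\le v'(r_B-r_A)\le0$ and hence $v\le0$. When the algorithm stops, no path lies below the line, so $(u,v)$ is dual feasible. The convex combination of $A$ and $B$ with usage $\lambda$ is primal feasible and has cost $u+\lambda v$. Both solutions are therefore optimal.

### 2.2 Number of Iterations

**Theorem 1** ([MZ00]). *Suppose that there is one resource and that the edge costs and usages are integers in $[0..C]$ and $[0..R]$, where $C,R\ge1$. Then the hull approach performs at most $3+\log_2(n^2RC)=O(\log(nRC))$ iterations, and it solves the relaxation in time $O(\log(nRC)(n\log n+m))$.*

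*Proof.* The *cap* of the current pair $A,B$ is the convex set

$$D=\{(r,c)\in K:\ r_A\le r\le r_B,\ \ c\le u+vr\},$$

the part of $K$ on or vertically below the segment $AB$. Lemma 1 below shows that the cap before an update contains the triangle $ABQ$, and that the update at least halves the area of the cap.

The first cap lies in $[0,nR]\times[0,nC]$, so its area is at most $n^2RC$. The triangle $ABQ$ of an update is non-degenerate and has integral vertices. Its area is thus half a positive integer. If there is a $j$-th update, it follows that

$$\frac12\ \le\ \frac{n^2RC}{2^{\,j-1}},\qquad\text{that is,}\qquad j\le 2+\log_2(n^2RC).$$

Every iteration except the last is an update, which gives the bound on the number of iterations.

The initialization takes two shortest path computations and each iteration takes one. With non-negative weights, each costs $O(n\log n+m)$ time by Dijkstra's algorithm with Fibonacci heaps [FT87]. (After multiplication by $r_B-r_A$, the weights in step 1 are integers of size at most $2nRC$.) ∎

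**Lemma 1.** *Let $D$ and $D'$ be the caps before and after an update. Then $D$ contains the triangle $T=ABQ$, and $\operatorname{area}(D')\le\frac12\operatorname{area}(D)$.*

*Proof.* We first check that $r_A\le r_Q\le r_B$. No point of $K$ lies strictly and vertically below the answer to a query. If $r_Q>r_B$, the segment $AQ\subseteq K$ would pass strictly below $B$, which is such an answer. If $r_Q<r_A$, then $A$ does not have minimum usage, so it too is such an answer, and the segment $QB$ would pass strictly below it. Hence $Q\in D$, and $T\subseteq D$ by convexity.

Let $w=r_B-r_A$, and let $h$ be the vertical distance from $Q$ to the line $AB$. By the choice of $Q$, no point of $K$ is farther below this line. So $D$ lies in a parallelogram of width $w$ and vertical thickness $h$ (see Figure 1), and

$$\operatorname{area}(D)\ \le\ wh\ =\ 2\operatorname{area}(T).$$

The new segment, $AQ$ or $QB$, is a lower side of $T$. Thus $D'$ lies in $D$ and misses the interior of $T$, and

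$$\operatorname{area}(D')\ \le\ \operatorname{area}(D)-\operatorname{area}(T)\ \le\ \tfrac12\operatorname{area}(D).\qquad∎$$

```
      <---------- w ---------->
    A o-----------------------o B
      |.  \               /  .|
      | .    \    T    /    . |   h
      |   .     \   /     .   |
      +-------.---o---.-------+
                  Q
```

**Fig. 1.** An update, sheared so that $AB$ is horizontal. The dots mark the lower boundary of $K$. The triangle $T$ is half of the parallelogram that contains the cap.

## 3 Conclusion

With one resource and integral data, the hull approach behaves like a binary search on area. Each update removes at least half of the cap, and no update is possible once the cap is too small to hold a lattice triangle. The argument uses the fact that the new point lies under the current segment. With several resources the new point need not lie under the current facet, and we make no claim about that case.
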